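\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\WLC}{\ensuremath{\mathsf{WLC}}}
\newcommand{\CM}{\ensuremath{\mathsf{CM}}}
\newcommand{\GCT}{\ensuremath{\mathsf{GCT}}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\sgn}{sgn}

\title{The slowest repeated coordination games\\ that can be won with certainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

\noindent
In a repeated win-lose coordination game, players who share no names for their choices or for each other keep playing until they hit a winning profile. We ask how many rounds may be needed to guarantee a win, in games where a guarantee is possible and each player has at most $m$ choices. For two players the answer is exactly $\lceil m/2\rceil$, and for odd $m$ the choice matching game is the only game that takes this long.

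With many players the factor $\frac12$ is lost, and choice matching games are no longer the slowest. For $n\geq 9000$ and $m\geq n^2$ we construct $n$-player games in which a win can be guaranteed, but not in fewer than $(1-\frac{1300}{n})m$ rounds. This is close to the easy upper bound $m$, and for large $m$ the difference has the right order: using the classification of finite simple groups, we show that $(1-\frac1{10n})m+2n$ rounds suffice whenever a guarantee is possible.

\section{Introduction}

In a \emph{win-lose coordination game} (\WLC-game), each of $n$ players picks a choice, and then either everybody wins or everybody loses. The game is repeated until the first win. The players see all past rounds and may agree on a protocol in advance. However, they have no common names for the choices or for each other, so the protocol must respect every symmetry of the game. The basic example is the \emph{choice matching game} $\CM^n_m$, where the players win by all picking the same one of $m$ identical objects. We write $\CM_m$ for $\CM^2_m$.

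Consider $\CM_5$. A lost round uses up two objects. If the players always pick unused objects, then after two lost rounds only one is left, and they win in round three. In $\CM_4$ nothing is left over, and bad luck can keep the players in mirror positions forever. Kuusisto and R\"onnholm \cite{KR20} proved that the optimal \emph{guaranteed coordination time} (\GCT) of $\CM_m$ is $\lceil m/2\rceil$ for odd $m$ and infinite for even $m$.

Call a game \emph{solvable} if its optimal \GCT{} is finite. Every solvable game with at most $m$ choices per player can be won in $m$ rounds by a naive method, in which each player runs through their own choices one at a time. In $\CM_m$ the players are twice as fast. We study how far this gain extends to other games.

\paragraph{Our contributions.}
Let $g(n,m)$ be the greatest optimal \GCT{} among solvable $n$-player \WLC-games with at most $m$ choices per player.

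\medskip
\noindent\textbf{Theorem.}
{\itshape
\begin{enumerate}
\item[(1)] $g(2,m)=\lceil m/2\rceil$ for all $m\geq1$. For odd $m$ this value is attained only by $\CM_m$.
\item[(2)] $g(n,m)\geq\bigl(1-\frac{1300}{n}\bigr)m$ for all $n\geq9000$ and $m\geq n^2$.
\item[(3)] $g(n,m)\leq\bigl(1-\frac1{10n}\bigr)m+2n$ for all $n\geq2$ and $m\geq1$.
\end{enumerate}}

\noindent
These are Theorems \ref{thm:two}, \ref{thm:lower} and \ref{thm:upper}. By (1), the bound that \cite{KR20} obtained for $\CM_m$ holds for all solvable two-player games. Our main result is (2). It shows that no bound of the form $cm+f(n)$ with a constant $c<1$ holds for all numbers of players. In contrast, a solvable game $\CM^n_m$ never needs more than $m/2+2n$ rounds (Proposition~\ref{prop:cm}). Together, (2) and (3) determine how much can always be saved over the naive bound:
\[
m-g(n,m)=\Theta(m/n)\qquad\text{uniformly for } n\geq2,\ m\geq40n^2 .
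\]
We have not optimized the constants.

\paragraph{Related work.}
Repeated coordination without a common language goes back to Crawford and Haller \cite{CH90}. The representation of games as relational structures is due to Goranko, Kuusisto and R\"onnholm \cite{GKRa}, who study in \cite{GKRb} when repetition lets the players guarantee a win. The elementary solvability criteria in Section~\ref{sec:solvable} belong to that line of work, and we claim no priority for them.

The closest work is \cite{KR20} and its later version \cite{KR21}. These papers find the greatest optimal \emph{expected} time among two-player games of each size $m$, and show that $\CM_m$ alone attains it when $m\neq3$. They find optimal \emph{guaranteed} times only for the games $\CM_m$, and \cite{KR21} leaves the $n$-player case open. Part (1) above is the worst-case counterpart of their theorem on expected times. We know of no earlier bounds on $g(n,m)$ of the kind given in (2) and (3).

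Our upper bounds have analogues in finite model theory. Graphs with $N$ vertices are identified by first-order sentences of quantifier rank $N/2+O(1)$ \cite{PVV}, and $N$-element structures of arity $k$ by sentences of rank $(1-\frac1{2k})N+O(k^2)$ \cite{PV}. Like those papers, we measure progress by counting the classes of a partition. Their results do not apply directly, since our players move simultaneously and cannot select a prescribed element.

\paragraph{Techniques used.}
We treat the worst case as a contest between a planner and an adversary. In our construction the players must find a violated constraint in an unsatisfiable parity problem on an expanding graph. This is a familiar source of hardness \cite{Urq,LNNW}. We use it in the form of following a path to its end (cf.\ \cite{Pap}), and encoding parities by automorphisms is in the spirit of \cite{CFI}. The new ingredient is a way of storing one variable in $k$ choices per player so that a team of $k$ symmetric players needs $k-O(1)$ rounds to read it. The two-player analysis is elementary. The $n$-player upper bound uses the fact that every $6$-transitive finite permutation group is alternating or symmetric, which rests on the classification of finite simple groups.

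\section{Preliminaries}

We use the model of \cite{KR20}, writing choice profiles as sets.

\begin{definition}
An $n$-player \textbf{\WLC-game}, $n\geq2$, is a structure $G=(A,C_1,\dots,C_n,W_G)$. The finite set $A$ of \textbf{choices} is partitioned into non-empty sets $C_1,\dots,C_n$, one for each player. A \textbf{profile} is a set containing exactly one choice of each player, and $W_G$ is the set of \textbf{winning} profiles, also called \textbf{edges}. Every choice belongs to some edge. A \textbf{stage} consists of $G$ and the sequence of profiles played so far.
\end{definition}

\begin{definition}
A \textbf{renaming} between two stages is a bijection between their sets of choices which preserves the partition into players, the set of edges, and the profile of each round. It may permute the players. A \textbf{protocol} assigns to every stage and every player a probability distribution on that player's choices. All protocols are \textbf{structural}, that is, renamings preserve these probabilities. The players randomize independently.
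\end{definition}

The \textbf{optimal \GCT} from a stage $S$, denoted by $\tau(S)$, is the least $r$ such that some protocol wins from $S$ within $r$ rounds with certainty. It is $\infty$ if there is no such $r$. We write $\tau(G)$ for the value at the initial stage, and call $G$ \textbf{solvable} if $\tau(G)<\infty$.

Let $\Gamma_S$ be the group of renamings from $S$ to itself, and let $\Gamma_G$ be this group at the initial stage. Let $\Gamma_{S,i}\leq\Gamma_S$ be the stabilizer of player $i$, and let $N_S=\bigcap_i\Gamma_{S,i}$, a normal subgroup of $\Gamma_S$. A \textbf{cell} of player $i$ is an orbit of $\Gamma_{S,i}$ on $C_i$. During play these groups can only shrink and the cells can only split. A choice that has been played forms a cell by itself.

A \textbf{menu} at $S$ is a $\Gamma_S$-invariant set of choices that meets every $C_i$. Suppose that in each round a \textbf{planner} offers a menu and an \textbf{adversary} selects a profile inside it. The following routine lemma is proved in Appendix~\ref{app}.

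\begin{lemma}\label{lem:menu}
$\tau(S)$ is the least number of rounds in which the planner can force a winning profile from $S$.
\end{lemma}

We use this description throughout. When describing a strategy for the planner, we assume that all rounds so far have been lost.

\section{Solvable \WLC-games}\label{sec:solvable}

We first identify the symmetries that the adversary can preserve forever.

\begin{definition}
A subgroup $H\leq\Gamma_G$ is \textbf{flat} if every element of $H$ that fixes a player also fixes all choices of that player.
\end{definition}

If $H$ is flat, the $H$-orbit of a choice of player $i$ contains exactly one choice of each player in the $H$-orbit of $i$. So we may take one player from each orbit of players, prescribe their choices freely, and extend these choices to an $H$-invariant profile.

\begin{lemma}\label{lem:flat}
$G$ is solvable if and only if every flat subgroup has an invariant edge. In that case $\tau(G)\leq m$, where $m=\max_i|C_i|$.
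\end{lemma}

\begin{proof}
Suppose that $H$ is flat and has no invariant edge. While $H\leq\Gamma_S$, every menu contains an $H$-invariant profile. This profile loses, and selecting it keeps $H\leq\Gamma_S$. Hence $\tau(G)=\infty$.

Conversely, for $m-1$ rounds offer every player their unplayed choices, or all their choices if none is unplayed. At the resulting stage $S$ each player has at most one unplayed choice, so $\Gamma_S$ is flat. An invariant edge of $\Gamma_S$ is a menu, and offering it wins.
\end{proof}

\begin{lemma}\label{lem:clean}
From any stage, the planner can reach within $2n-3$ rounds a stage $S$ at which every cell is an $N_S$-orbit.
\end{lemma}

\begin{proof}
Suppose that some cells at the current stage $S$ are not $N_S$-orbits. Offer every player who has such cells their union, and offer the other players everything. Let player $i$ receive a choice $c$ from such a cell, and let $S'$ be the next stage. If $\Gamma_S$ and $\Gamma_{S'}$ induced the same group on the players, we would have $\Gamma_S=N_S\Gamma_{S'}$ and thus $\Gamma_{S,i}=N_S\Gamma_{S',i}$. Since $\Gamma_{S',i}$ fixes $c$, the cell of $c$ at $S$ would be an $N_S$-orbit. So the group induced on the players shrinks. A strictly decreasing chain of subgroups of $\Sym(n)$ has at most $2n-3$ steps \cite{Bab}.
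\end{proof}

These lemmas give a benchmark for choice matching games; see Appendix~\ref{app} for the proof.

\begin{proposition}\label{prop:cm}
$\CM^n_m$ is solvable if and only if $m$ is not a sum of prime divisors of $n$, with repetitions allowed. In that case $\tau(\CM^n_m)\leq m/2+2n$.
\end{proposition}

\section{The slowest two-player games}

In this section $G$ is a two-player game, viewed as a bipartite graph. A stage $S$ is \textbf{symmetric} if some element of $\Gamma_S$ exchanges the players. If $\Gamma_S$ fixes a choice, then that choice and its neighbours form a menu, and $\tau(S)=1$. In particular, $\tau(S)=1$ at every non-symmetric stage other than the initial one.

Let $S$ be symmetric. Every $\Gamma_S$-orbit $O$ has two halves $O\cap C_1$ and $O\cap C_2$. These are $N_S$-orbits with the same number $s(O)$ of elements. Every choice in $O$ has the same number $\delta(O)$ of neighbours in $O$. If $\delta(O)=s(O)$, we call $O$ \textbf{complete}, and offering $O$ wins at once.

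\begin{definition}
Distinct orbits $O$ and $O'$ are \textbf{linked} if a choice in $O$ is adjacent to some, but not all, choices in the opposite half of $O'$. An orbit $O$ is \textbf{inert} if it is linked to no orbit and $\delta(O)\in\{0,s(O)-1\}$. Otherwise it is \textbf{active}. We put
\[
\varphi(S)=\sum_{O\text{ active}}\bigl(s(O)-1\bigr).
\]
\end{definition}

The graph between any two opposite halves is biregular. So being linked is a symmetric relation, and an orbit with $s(O)=1$ is linked to nothing.

\begin{lemma}\label{lem:split}
Let $O$ be an active, non-complete orbit at a symmetric stage $S$. Let $j\in\{1,2\}$ count how many of the following hold: (i) $O$ is linked to some orbit; (ii) $0<\delta(O)<s(O)-1$. Then $\varphi(S)\geq j+1$. If a losing profile inside $O$ leads to a symmetric stage $S'$, then $\varphi(S')\leq\varphi(S)-j-1$.
\end{lemma}

\begin{proof}
Let $c\in O\cap C_1$ and $d\in O\cap C_2$ be non-adjacent. Take the halves in $C_1$ of the active orbits, and refine them by the set $\{c\}$ and by the neighbourhood of $d$. As $s(O)\geq2$, splitting off $c$ adds one part. Under (i), the neighbourhood of $d$ splits the half of another active orbit. Under (ii), it splits $(O\cap C_1)\setminus\{c\}$. So at least $j+1$ parts are added, whence $\varphi(S)\geq j+1$. The group $N_{S'}$ preserves all the new parts.

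It remains to see that an inert orbit $I$ with $s(I)\geq2$ is still an inert orbit at $S'$. It contains no played choice. It induces either an edgeless graph or the bipartite complement of a perfect matching. Pair up its halves, arbitrarily in the first case and along the missing edges in the second. As $I$ is not linked, every permutation of these pairs, extended by the identity outside $I$, belongs to $N_{S'}$. Thus $I$ is still an orbit, and it is still inert.
\end{proof}

\begin{lemma}\label{lem:potential}
If $G$ is solvable and $S$ is symmetric, then $S$ has an active orbit and $\tau(S)\leq1+\lfloor\varphi(S)/2\rfloor$.
\end{lemma}

\begin{proof}
Suppose that all orbits are inert. Pair up the halves of each orbit along non-edges as above, and let $\sigma$ exchange the two members of every pair. It preserves the edges inside each orbit. For $O\neq O'$, the graph between $O\cap C_1$ and $O'\cap C_2$ is complete or edgeless. Since $S$ is symmetric, the graph between $O\cap C_2$ and $O'\cap C_1$ is of the same kind. So $\sigma$ is a renaming. It generates a flat group with no invariant edge, contradicting Lemma~\ref{lem:flat}.

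We prove the bound by induction on $\varphi(S)$. If some orbit is complete, then $\tau(S)=1$. Otherwise offer an active orbit. By Lemma~\ref{lem:split} we have $\varphi(S)\geq2$, and the next stage $S'$ either is non-symmetric or has $\varphi(S')\leq\varphi(S)-2$. In both cases $\tau(S')\leq\lfloor\varphi(S)/2\rfloor$.
\end{proof}

\begin{theorem}\label{thm:two}
$g(2,m)=\lceil m/2\rceil$ for all $m\geq1$. For odd $m$, the only game attaining this value is $\CM_m$, up to renaming.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $G$ be solvable, with at most $m$ choices per player. If the initial stage is symmetric, then $\varphi\leq m-1$ and Lemma~\ref{lem:potential} gives $\tau(G)\leq\lceil m/2\rceil$. If it is not symmetric, then $\tau(G)\leq2$, and we claim that $\tau(G)=1$ when $m\leq3$. This is clear if $\Gamma_G$ fixes a choice. Otherwise both sides are orbits, of size $2$ or $3$, so $G$ is biregular. It is then complete, a perfect matching or the complement of one, and the last two are symmetric.

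\emph{Lower bound.} For odd $m$ we have $\tau(\CM_m)=\lceil m/2\rceil$ by \cite[Proposition 4.3 and Theorem 5.2]{KR20}. The case $m=2$ is trivial. For even $m\geq4$, take $\CM_{m-1}$, call its edges \emph{rows}, and give each player one new choice, adjacent exactly to the old choices of the other player. The new choices are recognizable by their degree. So the planner can ignore them, and the game is solvable.

The adversary maintains disjoint pairs of rows. Every profile played will consist of the two new choices, or of choices from the two rows of a pair. Given a menu, the adversary takes a choice $c\in C_1$ in it. If $c$ lies on an unpaired row, that row is first paired with another unpaired row. Exchanging the players and the rows within each pair is a renaming $\sigma$ of the current stage. So $\{c,\sigma(c)\}$ is a losing profile in the menu. This is possible for $(m-2)/2$ rounds, so $m/2$ rounds are needed.

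\emph{Uniqueness.} The case $m=1$ is trivial. Let $m\geq3$ be odd and $\tau(G)=(m+1)/2$. By the first paragraph, the initial stage is symmetric and has $\varphi=m-1$. So there is a single orbit, each player has $m$ choices, and $G$ is regular of some degree $a$. If $a=1$, then $G$ is $\CM_m$. If $a=m$ the orbit is complete, and if $a=m-1$ it is inert; both are impossible. Suppose, for contradiction, that $2\leq a\leq m-2$. Then $m\geq5$.

Some losing first profile $\{c,d\}$, with $c\in C_1$, leads to a stage $S$ with $\tau(S)\geq(m-1)/2\geq2$. Thus $S$ is symmetric, has no complete orbit, and has $\varphi(S)\geq m-3$. Let $X$ consist of the neighbours of $c$ and of $d$, and let $Y=A\setminus(X\cup\{c,d\})$. These sets are $\Gamma_S$-invariant, with halves of sizes $a$ and $b=m-1-a\geq1$. Since $(a-1)+(b-1)=m-3$, both are orbits and $\varphi(S)=m-3$. Moreover $X$ is active, and $Y$ is active unless $b=1$.

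Let each choice in $X$ have $x$ neighbours in $Y$, and let each choice in $Y$ have $y$ neighbours in $X$. Then
\[
ax=by,\qquad \delta(X)=a-1-x,\qquad \delta(Y)=a-y .
\]
If $x=0$, then $X$ is inert, which is false. If $x=b$, then $y=a$ and $Y$ is inert, so $b=1$. Then exactly one other choice has the same neighbourhood as $c$. By transitivity this holds for every choice in $C_1$, which is impossible as $m$ is odd. Hence $0<x<b$ and $0<y<a$, and $X$ and $Y$ are linked.

If $m=5$, then $a=b=2$. A vertex-transitive $2$-regular bipartite graph on ten vertices is a $10$-cycle. Its half-turn generates a flat group with no invariant edge, a contradiction.

Let $m\geq7$. If $X$ or $Y$ satisfied condition (ii) of Lemma~\ref{lem:split}, offering it would give $\tau(S)\leq2+\lfloor(m-6)/2\rfloor=(m-3)/2$. So neither does, which forces $\delta(X)=0$ and $\delta(Y)=b-1$. Thus $x=a-1$ and $y=a-b+1$. Now $x<b$ and $y>0$ give $a=b$, so $x=y=1$ and $a=2$. This means $m=5$, the final contradiction.
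\end{proof}

\section{Slow games with many players}

We now construct the games for our main result. They are based on the following search problem. Let $F$ be a graph with a distinguished vertex $v_0$. A \textbf{label} for a vertex $v$ is a set of edges of $F$ at $v$. It must have size $1$ if $v=v_0$, and size $0$ or $2$ otherwise. Labels for adjacent vertices $u,v$ \textbf{conflict} if exactly one of them contains the edge $uv$. Every labelling of all vertices has a conflict, as no graph has exactly one vertex of odd degree. The next lemma, proved in Appendix~\ref{app}, says that the conflict can be postponed almost to the end.

\begin{lemma}\label{lem:labels}
Let $z\geq3$ and $t\geq1$ be integers, and let $d=\lfloor2z\ln(ez)\rfloor+1$. There are a bipartite graph $F$ of maximum degree at most $d$, with sides $V_1,V_2$ of size $t$, and a vertex $v_0$ with the following property. When distinct vertices are requested one at a time, each can be labelled on request so that no conflict arises, as long as at most $(1-3/z)t$ vertices of each side are requested.
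\end{lemma}

\paragraph{Parameters.}
Let $n\geq9000$ and $m\geq n^2$. Let $s$ be the greatest integer with $4\cdot3^s+1\leq n$, so $s\geq7$. Put
\[
P=\mathbb Z_2\times\mathbb F_3^s,\qquad k=|P|=2\cdot3^s,\qquad z=3^{s-3}=k/54,\qquad t=\lfloor m/k\rfloor .
\]
Then $n/6\leq k\leq n/2$ and $t\geq k$. For $x\in P$, let $\chi(x)=1$ if the first coordinate of $x$ is $0$, and let $\chi(x)=-1$ otherwise. Since $3^s$ is odd, $\chi(x)$ is the sign of translation by $x$ on $P$.

Take $F$ from Lemma~\ref{lem:labels}. As $z\geq81$, we have $d\leq\sqrt2\,z^{3/2}$, so each vertex has at most $d^2/2\leq z^3$ labels. The space $\mathbb F_3^s$ has at least $z^3$ subspaces of codimension $3$, namely the graphs of the linear maps $\mathbb F_3^{s-3}\to\mathbb F_3^3$. So we can assign to the labels $\alpha$ of each vertex $v$ distinct subgroups $K_{v,\alpha}\leq\{0\}\times\mathbb F_3^s$ of index $54$ in $P$. Translation by $x$ on $P/K_{v,\alpha}\cong\mathbb Z_2\times\mathbb F_3^3$ also has sign $\chi(x)$.

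For the vertices $v$, take disjoint sets $B_v$ of size $k$, called \textbf{blocks}. Fix a reference bijection $P\to B_v$ for each $v$, so that every bijection $P\to B_v$ is even or odd. Fix also injections $\iota_a:P\to V_a$ for $a=1,2$.

\paragraph{Players and moves.}
There are two \textbf{teams}, each with $k$ players indexed by $P$. Player $x$ of team $a$ has the $tk\leq m$ choices $(x,b)$ with $b\in X_a:=\bigcup_{v\in V_a}B_v$. There is also a \textbf{referee} with the choices $1,\dots,q$, where $q=2t+3\leq m$. The remaining $n-2k-1$ players are \textbf{dummies} with one choice each.

The choices made by team $a$ in a round form a \textbf{move} $f:P\to X_a$. We single out four mutually exclusive kinds of moves:
\begin{itemize}
\item \textbf{constant} moves;
\item \textbf{announcements} of a label $\alpha$ for $v$, which are the maps $P\to B_v$ whose non-empty fibres are the cosets of $K_{v,\alpha}$;
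\item \textbf{$v$-frames}, which are the even bijections $P\to B_v$;
\item \textbf{rulers}, which are the maps $f$ such that, for some $x_0$, we have $f(x_0+y)\in B_{\iota_a(y)}$ for all $y\in P$.
\end{itemize}
A pair of moves, one for each team, is \textbf{quiet} if each move is constant or an announcement, and the two moves do not announce conflicting labels.

\begin{definition}
Partition the non-quiet pairs into the following $q$ non-empty classes, listed in any order as $R_1,\dots,R_q$:
\begin{itemize}
\item for each vertex $v$, the pairs consisting of a $v$-frame and a constant move of the other team;
\item for each team, the pairs consisting of a ruler of that team and a constant move of the other team;
\item all remaining non-quiet pairs.
\end{itemize}
In the game $G_{n,m}$, a profile in which the referee picks $j$ is winning if and only if its pair of moves belongs to $R_1\cup\dots\cup R_j$.
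\end{definition}

Every choice belongs to a winning profile. A quiet pair always loses, and every other pair wins when the referee picks $q$. The frames and rulers serve to control the symmetries, as we show next.

Let $\Lambda$ be the group of tuples $(x_1,x_2,(\rho_v)_v)$, where $x_1,x_2\in P$, $\rho_v\in\Sym(B_v)$, and
\begin{equation}\label{eq:sign}
\sgn\rho_v=\chi(x_a)\qquad\text{for all }a\in\{1,2\}\text{ and }v\in V_a.
\end{equation}
Such a tuple sends a choice $(y,b)$ of team $a$ with $b\in B_v$ to $(y+x_a,\rho_v(b))$. It fixes the choices of the referee and the dummies.

\begin{lemma}\label{lem:group}
Up to permutations of the dummies, the renamings of $G_{n,m}$ are exactly the elements of $\Lambda$.
\end{lemma}

\begin{proof}
An element of $\Lambda$ preserves the set of constant moves, the set of rulers, and the set of announcements of each label. By \eqref{eq:sign} it also preserves the set of $v$-frames for each $v$. So it preserves every $R_j$ and is a renaming.

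Conversely, let $h$ be a renaming. The choices of the referee have pairwise different degrees. A dummy has only one choice, and a team player has choices of equal degree, because $\Lambda$ contains the $3$-cycles of each block. So $h$ fixes the referee and each of the referee's choices, and it permutes the dummies. It therefore preserves every $R_j$.

Consider the class of a vertex $v\in V_a$. The choices occurring in it are those in $P\times B_v$ for team $a$, and all choices of the other team. Since $k<tk$, it follows that $h$ preserves each team and the set $P\times B_v$. For $x\neq y$, two choices $(x,b),(y,b')\in P\times B_v$ occur together in a $v$-frame exactly when $b\neq b'$. Hence $h$ acts on $P\times B_v$ as $(x,b)\mapsto(\pi_a(x),\rho_v(b))$, where $\pi_a$ is its action on team $a$ and $\rho_v\in\Sym(B_v)$. Frames go to frames, so $\sgn\rho_v=\sgn\pi_a$.

Finally, $h$ maps a ruler with $x_0=0$ to a ruler with some value $x_0=x_a$. As all blocks are preserved, $\pi_a(y)=x_a+y$ for all $y$.
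\end{proof}

\begin{lemma}\label{lem:solvable}
$G_{n,m}$ is solvable.
\end{lemma}

\begin{proof}
Let $H$ be flat. By Lemma~\ref{lem:flat}, it suffices to find an $H$-invariant non-quiet pair. If $H$ has at least two orbits on the players of some team, give representatives of two of them choices in different blocks, and extend to an invariant profile. The move of that team is neither constant nor an announcement.

So assume that $H$ is transitive on both teams, and let $v\in V_a$. Some element of $H$ has $\chi(x_a)=-1$. By \eqref{eq:sign}, its component $\rho_v$ moves some $b\in B_v$. The $H$-orbit of the choice $(0,b)$ is then an invariant non-constant move $f_v:P\to B_v$. If some $f_v$ is not an announcement, pair it with any $f_u$ of the other team. Otherwise the moves $f_v$ announce a labelling of all vertices. Two of these labels conflict, and the corresponding moves form the required pair.
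\end{proof}

Thus the sign condition forces the adversary to announce a label before a block is used up. We now show that the announcement can wait until only $54$ elements of the block are left.

\begin{theorem}\label{thm:lower}
For $n\geq9000$ and $m\geq n^2$, we have $\bigl(1-\frac{1300}{n}\bigr)m\leq\tau(G_{n,m})\leq m$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas \ref{lem:flat} and \ref{lem:solvable}. For the lower bound, the adversary maintains for each vertex $v$ a set $E_v\subseteq B_v$, initially empty, with an action of $P$ on it. Each block is in one of two states.
\begin{itemize}
\item \emph{Open}: the action is trivial and $|B_v\setminus E_v|\geq54$.
\item \emph{Closed}: $v$ has received a label $\alpha$, and $E_v=B_v$ consists of fixed points and one orbit isomorphic to $P/K_{v,\alpha}$.
\end{itemize}
Every move played will have the form $y\mapsto y\cdot b$ with $b$ in some $E_v$.

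Consider an element of $\Lambda$ such that, for all $a$ and $v\in V_a$, the permutation $\rho_v$ agrees on $E_v$ with the action of $x_a$. It preserves every move of the above form, so it is a renaming of the current stage. Such elements exist for all $x_1,x_2\in P$. Indeed, \eqref{eq:sign} holds automatically in a closed block, and in an open block we can adjust the sign outside $E_v$. In an open block we can in addition send any given element of $B_v\setminus E_v$ to any other.

Given a menu, the adversary treats the two teams in turn. Let $(0,b)$, with $b\in B_v$, be a choice in the menu for player $0$ of the team.
\begin{enumerate}
\item If $b\in E_v$, the menu contains all choices $(y,y\cdot b)$. The adversary plays $y\mapsto y\cdot b$.
\item If $b\notin E_v$, the menu contains all of $P\times(B_v\setminus E_v)$. If $|B_v\setminus E_v|>54$, the adversary adds $b$ to $E_v$ as a fixed point. If $|B_v\setminus E_v|=54$, the adversary requests a label $\alpha$ for $v$ from Lemma~\ref{lem:labels}, identifies $B_v\setminus E_v$ with $P/K_{v,\alpha}$, and closes the block. In both cases the move $y\mapsto y\cdot b$ is played.
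\end{enumerate}
The referee and the dummies get arbitrary choices from the menu. Each move is constant or announces the label of a closed block. So every round is lost as long as the labels do not conflict.

Let $Q=\lfloor(1-3/z)t\rfloor$. Closing a block takes at least $k-53$ moves in that block, and each team makes one move per round. In fewer than $(k-53)(Q+1)$ rounds, each team therefore closes at most $Q$ blocks, and no conflict arises. Using $3/z=162/k$ and $n/6\leq k\leq n/2$, we get
\[
\tau(G_{n,m})\geq(k-53)(Q+1)\geq\Bigl(1-\frac{215}{k}\Bigr)(m-k)\geq\Bigl(1-\frac{1290}{n}-\frac1{2n}\Bigr)m .\qedhere
\]
\end{proof}

\section{An upper bound for all solvable games}

We next show that a saving of order $m/n$ is always possible for large $m$. We use the fact that a $6$-transitive group on a finite set $O$ contains $\Alt(O)$; see \cite[Section 7.3]{DM}.

\begin{definition}
Fix a stage $S$. A choice is \textbf{loose} if its cell has at least two elements. A cell $O$ of player $i$ with $|O|\geq4n$ is \textbf{giant} if the group induced by $\Gamma_{S,i}$ on $O$ contains $\Alt(O)$, and \textbf{brittle} otherwise. Let $M_S$ be the group of elements of $N_S$ that fix every choice outside the giant cells. A giant cell is \textbf{free} if $M_S$ acts on it non-trivially.
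\end{definition}

Each kind of cell yields a saving. A cell with fewer than $4n$ elements saves the round for its last element, and a brittle cell can be split quickly. The giant cells will be handled at almost two choices per round. For this we need the following description, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:pools}
For every stage $S$ there are disjoint sets $\Omega_1,\dots,\Omega_p$, possibly with $p=0$, and a map $\kappa$ from the union of the free cells onto $\Omega=\bigcup_b\Omega_b$, such that:
\begin{enumerate}
\item[(a)] $\kappa$ maps each free cell bijectively onto some $\Omega_b$;
\item[(b)] $\Gamma_S$ acts on $\Omega$ compatibly with $\kappa$ and permutes the sets $\Omega_b$;
\item[(c)] $M_S=\prod_b\Sym(\Omega_b)$, acting on each free cell through $\kappa$ and fixing all other choices.
\end{enumerate}
\end{lemma}

We call the sets $\Omega_b$ \textbf{pools} and their elements \textbf{points}. A choice $c$ in a free cell is a \textbf{copy} of the point $\kappa(c)$.

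\begin{theorem}\label{thm:upper}
Every solvable $n$-player game $G$ with at most $m$ choices per player satisfies $\tau(G)\leq\bigl(1-\frac1{10n}\bigr)m+2n$.
\end{theorem}

\begin{proof}
Let $r=\lfloor m/(10n)\rfloor$. The planner plays in three phases. In the first two, each menu is defined from the history by a rule that commutes with renamings, so it is invariant.

\medskip\noindent\emph{Phase 1: splitting brittle cells.}
A round is \emph{good} for a player if it increases their number of cells by at least two. By default, each player is offered their loose choices, or all their choices if none is loose.

The phase consists of steps of five rounds. It stops as soon as, before a step, every player has had at least $r$ good rounds or has no brittle cell. In the first round of a step, each player with brittle cells is offered their union. Let $O$ be the brittle cell from which this player's choice is taken. In the other four rounds the player is offered the currently loose choices in $O$, or the default if there are none.

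One of the five rounds is good for this player. Otherwise each round splits off only the choice played. If these choices are $c_1,\dots,c_5$, then $O\setminus\{c_1,\dots,c_j\}$ is a cell after $j$ rounds, for $j=0,\dots,5$. So the group induced on $O$ at the start of the step is $6$-transitive, and $O$ was not brittle.

Each step thus gives a good round to a player who has had fewer than $r$. Hence the phase lasts $T\leq5nr\leq m/2$ rounds. Let $S^*$ be the stage at its end. From now on, giant cells, free cells and pools are those of $S^*$.

\medskip\noindent\emph{Phase 2: working through the cells.}
A point is \emph{used} once a copy of it has been played. It is an \emph{anchor} if, in the round when it became used, no other point of its pool became used. A pool is \emph{finished} if it has at least $n$ anchors or no unused point. The \emph{tasks} of a player are their currently loose choices outside the giant cells, and their copies of unused points in unfinished pools. Each player is offered their tasks, or all their choices if they have no tasks. The set of tasks only shrinks, and the phase ends when it is empty.

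A player performs at most $|O|-1$ tasks in a non-giant cell $O$ of $S^*$, since each task splits $O$ further. Suppose that a player performs $u$ tasks in a giant cell $O$. Each of these rounds uses a new point of the pool $\kappa(O)$, and at most $n$ of them use exactly one. So $2u-n\leq|O|$, and $u\leq\frac58|O|\leq|O|-1$.

We claim that each player $i$ performs at most $m-T-r$ tasks. This is clear if $i$ has no loose choice at $S^*$. Otherwise $i$ played a loose choice in every round of Phase~1. If $i$ had at least $r$ good rounds, then $i$ has at least $T+r$ cells at $S^*$, and summing $|O|-1$ over these cells gives the claim. If not, then $i$ has no brittle cell at $S^*$. Each cell $O$ of $i$ then accounts for at most $(1-\frac1{4n})|O|$ tasks, and singletons account for none. At most $m-T$ choices of $i$ are loose at $S^*$, so the number of tasks is at most
\[
\Bigl(1-\frac1{4n}\Bigr)(m-T)\leq m-T-\frac{m}{8n}\leq m-T-r .
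\]
Hence the first two phases take at most $m-r$ rounds together.

\medskip\noindent\emph{Phase 3: winning.}
By Lemma~\ref{lem:clean}, at most $2n-3$ further rounds lead to a stage $S$ at which every cell is an $N_S$-orbit. We show that $\Gamma_S$ has an invariant edge. Offering it wins after at most $m-r+2n-2$ rounds in total, which proves the theorem.

Let $U_b$ be the set of unused points of $\Omega_b$ at $S$. No choice outside the giant cells is loose, so $N_S\leq M_{S^*}$. An element of $M_{S^*}$ preserves the history exactly when it fixes all used points. Therefore
\begin{equation}\label{eq:kernel}
N_S=\prod_b\Sym(U_b).
\end{equation}
The group $\Gamma_S$ permutes the sets $U_b$. Order each $U_b$ linearly, and let $H$ be the subgroup of elements of $\Gamma_S$ that respect these orders. By \eqref{eq:kernel}, $\Gamma_S=N_SH$.

The group $H$ is flat. Indeed, let $h\in H$ fix player $i$, so that it preserves every cell of $i$ at $S$. By \eqref{eq:kernel}, such a cell is a singleton or is mapped by $\kappa$ bijectively onto some $U_b$. In the latter case $h$ maps $U_b$ to itself and preserves its order, so it fixes the cell pointwise. By Lemma~\ref{lem:flat}, there is an $H$-invariant edge $w$.

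It remains to move $w$ away from the unused points. Take one pool $\Omega_b$ from each $H$-orbit of pools, and let $H_b$ be its stabilizer in $H$. The group $H_b$ fixes $U_b$ pointwise. It also fixes every anchor of $\Omega_b$, because it preserves the profile of each round. If $U_b\neq\emptyset$, then $\Omega_b$ has at least $n$ anchors, while $w$ contains copies of at most $n$ points. So there is a product $\mu_b$ of disjoint transpositions which exchanges each point of $U_b$ that has a copy in $w$ with an anchor that has none. If $U_b=\emptyset$, let $\mu_b$ be the identity.

Since $H_b$ fixes every point moved by $\mu_b$, it commutes with $\mu_b$ on $\Omega_b$. We may therefore define $\mu\in M_{S^*}$ by letting it act as $h\mu_bh^{-1}$ on the pool $h(\Omega_b)$, for all $h\in H$. This element commutes with $H$, so $\mu(w)$ is an $H$-invariant edge. It contains no copy of an unused point in the chosen pools, and by invariance none in any pool. By \eqref{eq:kernel} it is also $N_S$-invariant. Hence it is invariant under $N_SH=\Gamma_S$.
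\end{proof}

\begin{corollary}
For all $n\geq2$ and $m\geq40n^2$,
\[
\frac{m}{20n}\ \leq\ m-g(n,m)\ \leq\ \frac{9000\,m}{n}.
\]
\end{corollary}

\begin{proof}
The left inequality follows from Theorem~\ref{thm:upper}. The right one is trivial for $n<9000$ and follows from Theorem~\ref{thm:lower} otherwise.
\end{proof}

\section{Conclusion}

The speed of two choices per round, known from choice matching, is available in every solvable two-player game. With $n$ players and $m\geq40n^2$ choices, the fraction of the $m$ rounds that can always be saved is only of order $1/n$. Our construction needs thousands of players, and we do not know the least $n$ for which $\limsup_{m\to\infty}g(n,m)/m>\frac12$. In particular, we leave open whether $g(3,m)=m/2+O(1)$.

\appendix

\section{Appendix: Remaining proofs}\label{app}

\noindent\textbf{Lemma \ref{lem:menu} restated.}
\emph{$\tau(S)$ is the least number of rounds in which the planner can force a winning profile from $S$.}

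\begin{proof}
The choices to which a protocol gives positive probability form a menu, and every profile in this menu has positive probability. So a protocol that surely wins in $r$ rounds gives the planner a strategy that does the same.

Conversely, the number of rounds that the planner needs is invariant under renamings. Pick one stage from each renaming class and an optimal menu at it. Transfer this menu to the other stages of the class by renamings. The result does not depend on the renaming used, because menus are invariant. Letting each player choose uniformly from their part of the menu defines a structural protocol. Under it, the number of rounds that the planner needs, if finite, drops in every lost round.
\end{proof}

\noindent\textbf{Proposition \ref{prop:cm} restated.}
\emph{$\CM^n_m$ is solvable if and only if $m$ is not a sum of prime divisors of $n$, with repetitions allowed. In that case $\tau(\CM^n_m)\leq m/2+2n$.}

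\begin{proof}
The game consists of $m$ disjoint edges, and its group of renamings is $\Sym(n)\times\Sym(m)$. Suppose that $m$ is a sum of prime divisors of $n$. Let $\mathbb Z_n$ act regularly on the players, and on the edges with these primes as orbit sizes. This is a flat group with no invariant edge.

Conversely, let $H$ be flat with no invariant edge, and let $K$ be the kernel of its action on the edges. The stabilizer of each player lies in $K$. So $[H:K]$ divides the size of each orbit of players, and hence divides $n$. The size of each orbit of edges is therefore a divisor of $n$ greater than $1$. It is thus a multiple of a prime divisor of $n$, and $m$ is a sum of such primes. The criterion now follows from Lemma~\ref{lem:flat}.

For the bound, offer the union of the edges containing no played choice, as long as there are any. Each lost round removes at least two of them, so this takes at most $m/2$ rounds. Afterwards $N_S$ is trivial. By Lemma~\ref{lem:clean}, the group $\Gamma_S$ is flat after at most $2n-3$ more rounds, and then one further round wins.
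\end{proof}

\noindent\textbf{Lemma \ref{lem:labels} restated.}
\emph{For integers $z\geq3$, $t\geq1$ and $d=\lfloor2z\ln(ez)\rfloor+1$, there is a bipartite graph $F$ of maximum degree at most $d$, with sides $V_1,V_2$ of size $t$ and a distinguished vertex $v_0$, in which up to $(1-3/z)t$ vertices of each side can be labelled on request without a conflict.}

\begin{proof}
Let $\ell=t/z$ and $h=\lceil\ell\rceil$. Let $F$ be the simple graph formed by $d$ independent, uniformly random perfect matchings between $V_1$ and $V_2$. Two given $h$-element sets on opposite sides span no edge with probability at most $(1-h/t)^{hd}\leq e^{-hd/z}$. There are $\binom th^2\leq(ez)^{2h}$ such pairs, and $d>2z\ln(ez)$. So we can fix $F$ such that any two sets of at least $\ell$ vertices on opposite sides span an edge.

Let $U$ be a set with at least $3\ell$ vertices on each side. We claim that exactly one component of $F[U]$ has at least $\ell$ vertices in $V_1$. If there were none, the components could be divided greedily into two groups, each with at least $\ell$ vertices in $V_1$. One group would have at least $\ell$ vertices in $V_2$, giving an edge between the groups. So such a component exists. It misses fewer than $\ell$ vertices of $U\cap V_2$, so it contains more than half of them and is unique. Call it the \emph{core} of $U$. The core of a smaller such set is connected, so it lies inside the core of $U$.

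Choose $v_0$ in the core of $V_1\cup V_2$. Let $U$ be the set of vertices not yet requested. We maintain a simple path starting at $v_0$ whose last vertex is its only vertex in the core of $U$. Initially the path consists of $v_0$ alone.

When $v$ is requested, remove it from $U$. Extend the path by a shortest path, inside the old core, from its last vertex to the new core. This preserves the invariant. Label $v$ by the set of path edges at $v$. Since $v$ is not the last vertex, this is a valid label. Later extensions run inside $U$ and add no edge at $v$. So the label of every requested vertex remains the set of path edges at that vertex, and no two labels conflict.
\end{proof}

\noindent\textbf{Lemma \ref{lem:pools} restated.}
\emph{For every stage $S$ there is a map $\kappa$ from the union of the free cells onto a disjoint union $\Omega=\bigcup_b\Omega_b$ such that (a) each free cell is mapped bijectively onto some $\Omega_b$, (b) $\Gamma_S$ acts compatibly on $\Omega$ and permutes the $\Omega_b$, and (c) $M_S=\prod_b\Sym(\Omega_b)$.}

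\begin{proof}
The group $\Gamma_S$ permutes the giant cells, so $M=M_S$ is normal in $\Gamma_S$. On a free cell $O$ it therefore induces a non-trivial normal subgroup of $\Alt(O)$ or $\Sym(O)$. As $|O|\geq8$, this subgroup contains $\Alt(O)$. Moreover, $M$ fixes every choice outside the free cells. So its derived subgroup $M'$ is a subgroup of $\prod_{O\text{ free}}\Alt(O)$ that projects onto every factor.

We apply Scott's lemma \cite{Sco}. It states that if a subgroup of a finite direct product of non-abelian simple groups projects onto every factor, then it is a direct product of full diagonal subgroups, one for each part of a partition of the factors. Also, every isomorphism between alternating groups of degree at least $7$ is induced by a bijection of the underlying sets \cite[Section 8.2]{DM}. So the free cells in the $b$th part can be identified with one set $\Omega_b$ in such a way that $M'=\prod_b\Alt(\Omega_b)$. This defines $\kappa$ and gives (a).

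Two choices in free cells have the same image under $\kappa$ exactly when they have the same stabilizer in $M'$. The sets $\Omega_b$ are the $M'$-orbits on $\Omega$. Since $M'$ is normal in $\Gamma_S$, this gives (b). As $M$ preserves every cell, it follows that $M\leq\prod_b\Sym(\Omega_b)$.

For the reverse inclusion, let $\theta$ be a transposition of $\Omega_b$, acting on the choices through $\kappa$, and let $w$ be an edge. Since $|\Omega_b|\geq n+2$, there are two points of $\Omega_b$ with no copy in $w$. Let $\theta'$ exchange them. Then $\theta\theta'\in M'$, so $\theta(w)=\theta\theta'(w)$ is an edge. Thus $\theta$ preserves $W_G$. It also fixes all players and all choices outside the free cells, including all played choices. Hence $\theta\in M$, which proves (c).
\end{proof}

\end{document}
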